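# On a renormalization that makes Karmarkar's projective method a barrier method with positive parameters, and a separation of the two methods for bounded steps

Claude

*Autonomous unpublished manuscript*

Gill, Murray, Saunders, Tomlin and Wright showed that Karmarkar's projective step is a projected Newton barrier step for a certain barrier parameter, but this parameter may be negative. For every linear program in Karmarkar's form, we give a single change of the normalizing constraint that makes the parameter positive at all strictly feasible points and only rescales the projective iterates. With Karmarkar's original steplength, every iteration then becomes a damped Newton step with sufficient decrease in a barrier function that has a minimizer.

We also separate the two methods. On certain linear programs with $n$ variables, every sequence of bounded projective steps needs $\Omega(n^{2/3}\ln(1/\varepsilon))$ iterations to reduce the objective by a factor $\varepsilon$, for $\exp(-n^{1/3})\le\varepsilon\le 1/49$. Bounded steps include all steps within Karmarkar's inscribed ball. A known barrier method needs only $O(\sqrt n\ln(n/\varepsilon))$ iterations. If one $2\times2$ semidefinite constraint is admitted, the lower bound rises to the optimal order $n\ln(1/\varepsilon)$ and holds for all positive steplengths.

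*Key words:* Linear programming, projective method, barrier parameter, lower bounds.

## 1. Introduction

The link between the projective method of Karmarkar (1984) and classical nonlinear programming was established by Gill et al. (1986). Their Theorem 3.1 states that a projective step coincides with a projected Newton barrier step if the barrier parameter has a particular value $\mu_C$ and the steplengths are matched. Two questions remain. First, as those authors note, $\mu_C$ is admissible only when it is positive, and the theorem does not say that the matched step reduces the barrier function. Second, the theorem does not say whether anything is lost by confining the barrier method to $\mu=\mu_C$.

The relationship between the search directions was studied further by Mitchell and Todd (1989). The difficulty with the sign disappears if the normalizing constraint is dropped, as in the conical formulation of Gonzaga (1989a). It also disappears if the optimal hyperplane is sent to infinity, as in Bayer and Lagarias (1991), whose work is the closest to our first result. In both cases, however, the barrier function is unbounded below, so the barrier subproblem has no solution.

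The second question concerns complexity. The projective method reduces the objective by a factor $\varepsilon$ in $O(n\ln(1/\varepsilon))$ iterations. Path-following methods replace the factor $n$ by $\sqrt n$ (Renegar, 1988; Gonzaga, 1989b; Roos and Vial, 1992), as do certain modified projective methods (Goldfarb and Shaw, 1995).

For Karmarkar's own direction, McDiarmid (1990) determined the worst single iteration, Anstreicher (1991) gave a logarithmic lower bound, and Powell (1993) gave an example requiring about $n/20$ iterations. These results concern prescribed steplength rules. The bound of Todd and Ye (1996) covers many steplength rules for primal-dual methods, but has order $n^{1/3}$. Exponential bounds such as that of Allamigeon, Gaubert and Vandame (2022) require extremely high accuracy and apply to barrier methods themselves. To our knowledge, no published result rules out a steplength rule that gives Karmarkar's direction the $\sqrt n$ bound.

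Section 2 introduces a family of equivalent linear programs. In Section 3 we extend the theorem of Gill et al. to this family, and show that one fixed member gives positive parameters for all projective iterations. Section 4 shows that no choice of bounded steps gives the projective method the $\sqrt n$ bound. Section 5 proves a sharp bound, for all positive steplengths, on a semidefinite example. Section 6 states what remains open.

### 1.1. Notation

The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. All projections are orthogonal. The matrix $D$ is diagonal, with the components of the current point on its diagonal. A bar marks a quantity at the next iterate.

## 2. The barrier method on a family of equivalent problems

### 2.1. Renormalizing the linear program

A linear program is in *Karmarkar's form* if it reads

$$\text{minimize } c^Tx\quad\text{subject to } Cx=0,\quad e^Tx=1,\quad x\ge0, \tag{2.1}$$

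where the $m\times n$ matrix $C$ has full row rank, $Ce=0$, and the optimal value is zero. Let $x^*$ be a solution. We assume that $x_0=e/n$ is not optimal.

Let $K=\{x: Cx=0,\ x\ge0\}$, and call $x\in K$ *interior* if $x>0$. The objective is nonnegative on $K$. It is positive at interior points, because a small positive multiple of $e$ can be subtracted from such a point without leaving $K$.

For $t\ge0$, put $a=e+tc$ and consider

$$\text{minimize } c^Ty\quad\text{subject to } Cy=0,\quad a^Ty=1,\quad y\ge0. \tag{2.2}$$

Since $a^Ty\ge e^Ty$ on $K$, the feasible region is bounded. The map $y=x/(1+tc^Tx)$ is a bijection between the feasible regions of (2.1) and (2.2). It preserves the order of objective values and fixes every solution.

At an interior point $x$, let $r_C$ be the projection of $Dc$ onto the null space of $CD$. This null space contains $e$, so $e^Tr_C=c^Tx>0$. We have

$$(c^Tx)^2/n\le\|r_C\|^2\le(c^Tx)^2. \tag{2.3}$$

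The first inequality is Cauchy–Schwarz. The second holds because $x-Dr_C/\|r_C\|$ lies in $K$ and has objective value $c^Tx-\|r_C\|$.

### 2.2. The projected Newton direction

The barrier function for (2.2) is

$$F(y)=c^Ty-\mu\sum_j\ln y_j .$$

For $\mu>0$ it has a unique minimizer among the strictly feasible points. The projected Newton direction is $p_B=-(1/\mu)Dr_B$, where $r_B$ is the projection of $Dc-\mu e$ onto $\{v: CDv=0,\ a^TDv=0\}$ (Gill et al., 1986, Section 2.3). We use this formula for every $\mu\ne0$. It gives

$$\nabla F(y)^Tp_B=-\mu\|D^{-1}p_B\|^2. \tag{2.4}$$

### 2.3. A known iteration bound

Roos and Vial (1992) analyze the method that takes unit steps along $p_B$ and multiplies $\mu>0$ by $1-1/(6\sqrt n)$ after each step. If $\|D^{-1}p_B\|\le\frac12$ initially, this inequality holds at every iteration. Moreover, the objective exceeds its optimal value by at most $\mu(n+\frac12\sqrt n)$.

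Take $t=0$ and start at $x_0$ with $\mu=2c^Tx_0$. At $x_0$ the subspace defining $r_B$ is orthogonal to $e$, so $\|r_B\|\le\|r_C\|\le\mu/2$ by (2.3). Hence this barrier method satisfies

$$c^Tx_k\le 3n\exp\!\big(-k/(6\sqrt n)\big)\,c^Tx_0 \tag{2.5}$$

on every problem (2.1).

## 3. Equivalence with the projective method

### 3.1. The projective step

At an interior point $x$, let $\phi=c^Tx/n$ and $r_K=r_C-\phi e$. A *projective step* chooses $\zeta=\tilde\alpha r_K$ with $\tilde\alpha>0$ and $e-\zeta>0$. It moves from $e/n$ to $(e-\zeta)/n$ in the transformed simplex, and the new iterate is the normalized multiple of $D(e-\zeta)$. Scaling $x$ only scales $r_K$, so the ray of the new iterate depends only on $\zeta$ and the ray of $x$. Note that

$$e-\zeta=(1+\tilde\alpha\phi)(e-\beta r_C),\qquad \beta=\frac{\tilde\alpha}{1+\tilde\alpha\phi}>0. \tag{3.1}$$

Karmarkar's step is a fraction $\alpha_K$ of the radius of the inscribed ball, that is, $\|\zeta\|=\alpha_K\sqrt{n/(n-1)}$. Since $e^T\zeta=0$, this implies $\|\zeta\|_\infty\le\alpha_K$. His choice was $\alpha_K=\frac14$.

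### 3.2. Three properties of the projective method

**Lemma 3.1.** *At every interior point, $\phi\le\|r_K\|_\infty$.*

**Proof.** The vector $v=D^{-1}x^*\ge0$ lies in the null space of $CD$, so $r_C^Tv=c^Tx^*=0$. Therefore $\phi\,e^Tv=-r_K^Tv\le\|r_K\|_\infty e^Tv$. □

The next property is due to Bayer and Lagarias (1991). It is used in Sections 4 and 5.

**Lemma 3.2.** *If the iterates are scaled so that $c^Tx=1$, a projective step is a positive multiple of the Newton step for $-\sum\ln x_j$ on $\{x: Cx=0,\ c^Tx=1\}$.*

**Proof.** The Newton step is $Dd$, where $d=e-r_C/\|r_C\|^2$ is the projection of $e$ onto $\{v: CDv=0,\ c^TDv=0\}$. The interior point $x-\beta Dr_C$ has objective value $1-\beta\|r_C\|^2>0$. Dividing by this value gives $x+\lambda Dd$, with $\lambda=\beta\|r_C\|^2/(1-\beta\|r_C\|^2)$. □

The parameter of Gill et al. is $\mu_C=x^Tr_C$. We study the scale-invariant ratio

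$$\theta(x)=x^Tr_C/\|r_C\|^2.$$

Let $E=(C^T\ \ c)$, which has full column rank because $r_C\neq0$. Call a set $B$ of $m+1$ row indices a *basis* if the submatrix $E_B$ is nonsingular. Let $v_B$ be the vector supported on $B$ with $Cv_B=0$ and $c^Tv_B=1$, and put

$$\theta_B=e^Tv_B,\qquad t^*=\max\{0,\,-\min_B\theta_B\},\qquad T=\max_B\theta_B .$$

When $\theta_B\ne0$, its reciprocal is the objective value of a basic solution of (2.1), not necessarily feasible.

A weighted least-squares solution is a convex combination of basic solutions (Dikin, 1974; Ben-Tal and Teboulle, 1990). The next lemma applies this fact to $\theta$.

**Lemma 3.3.** *At every interior point, $\theta(x)$ is the mean of the numbers $\theta_B$ with weights proportional to $(\det E_B)^2\prod_{j\in B}x_j^2$. In particular, $-t^*\le\theta(x)\le T$.*

**Proof.** Minimize $\|D(e-C^T\pi-\theta c)\|$ over $\pi$ and $\theta$. For fixed $\theta$, the optimal residual is $Px-\theta r_C$, where $P$ projects onto the null space of $CD$. The optimal $\theta$ is therefore $\theta(x)$.

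Let $E'=(C^T\ \ e)$. Cramer's rule for the normal equations and the Cauchy–Binet formula give

$$\theta(x)=\frac{\det(E^TD^2E')}{\det(E^TD^2E)}=\frac{\sum_B\det E_B\,\det E'_B\prod_{j\in B}x_j^2}{\sum_B(\det E_B)^2\prod_{j\in B}x_j^2}.$$

Finally, $\det E'_B/\det E_B$ is the last component of $E_B^{-1}e$, which equals $e^Tv_B$. □

### 3.3. Choice of the barrier parameter

At a strictly feasible point $y$ of (2.2), define

$$\mu_t(y)=a^TDr_C=y^Tr_C+t\|r_C\|^2=(\theta(y)+t)\|r_C\|^2. \tag{3.2}$$

The following computation is that of Gill et al., with $a$ in place of $e$.

**Lemma 3.4.** *If $\mu=\mu_t(y)\ne0$, then $p_B=y-(1/\mu)Dr_C$.*

**Proof.** The vector $v=r_C-\mu e$ satisfies $CDv=0$ and $a^TDv=\mu-\mu\,a^Ty=0$. It differs from $Dc-\mu e$ by a vector in the range of $DC^T$. Hence $v=r_B$. □

We can now state the first main result.

**Theorem 3.1.** *Let $\{x_k\}$ be generated by arbitrary projective steps from any strictly feasible point of (2.1). Fix $t\ge0$, and put $y_k=x_k/(1+tc^Tx_k)$ and $\mu_k=\mu_t(y_k)$. Let $F$ and $p_B$ be defined for (2.2) at $y_k$ with parameter $\mu_k$.*

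*(a) If $\mu_k\ne0$, then $y_{k+1}=y_k+\alpha_kp_B$, where $\alpha_k$ has the sign of $\mu_k$.*

*(b) If $t>t^*$, then for every $k$,*

$$0<\frac{t-t^*}{n}\,(c^Ty_k)^2\le\mu_k\le(t+T)(c^Ty_k)^2 .$$

*(c) If $\mu_k>0$ and the step satisfies $\|\zeta\|_\infty\le\frac13$, then $0<\alpha_k\le1$ and*

$$F(y_{k+1})\le F(y_k)+\tfrac15\alpha_k\nabla F(y_k)^Tp_B .$$

**Proof.** We evaluate all quantities at $y=y_k$ and omit the index.

(a) By (3.1), $\bar y$ is a multiple of the interior point $y-\beta Dr_C$. Also $a^T(y-\beta Dr_C)=1-\beta\mu$, and this number is positive. Lemma 3.4 gives

$$\bar y=\frac{y-\beta Dr_C}{1-\beta\mu}=y+\alpha p_B,\qquad \alpha=\frac{\beta\mu}{1-\beta\mu}.$$

(b) Combine (3.2), Lemma 3.3 and (2.3).

(c) Both $D(e-\zeta)-\frac23y$ and $\frac43y-D(e-\zeta)$ lie in $K$, on which $a^T$ is nonnegative. Hence $\frac23\le a^TD(e-\zeta)\le\frac43$. By Lemma 3.1, $\tilde\alpha\phi\le\frac13$. It follows from (3.1) that

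$$1+\alpha=\frac{1+\tilde\alpha\phi}{a^TD(e-\zeta)}\le2,\qquad \frac{\bar y_j}{y_j}=\frac{1-\zeta_j}{a^TD(e-\zeta)}\ge\frac12 .$$

Thus $\alpha\le1$, and every component of $d=\alpha D^{-1}p_B$ is at least $-\frac12$. The function $(s-\ln(1+s))/s^2$ is decreasing, and its value at $s=-\frac12$ is $4\ln2-2<\frac45$. By (2.4),

$$F(\bar y)-F(y)=\alpha\nabla F^Tp_B+\mu\sum_j\big(d_j-\ln(1+d_j)\big)\le\alpha\big(1-\tfrac45\alpha\big)\nabla F^Tp_B .$$

Since $\nabla F^Tp_B\le0$ and $\alpha\le1$, the result follows. □

The theorem of Gill et al. is part (a) with $t=0$. Parts (b) and (c) show that, for any fixed $t>t^*$, Karmarkar's algorithm with $\alpha_K\le\frac13$ is an admissible barrier algorithm for (2.2). Its parameters are positive and tend to zero, and its steps are damped Newton steps satisfying an Armijo condition. Nondegeneracy is not required.

A suitable $t$ is available in advance. If $C$ and $c$ are integral, each nonzero component of $v_B$ is an $m\times m$ minor of $C$ divided by a nonzero integer. By Hadamard's inequality, $t^*\le(m+1)\Delta$, where $\Delta$ is the product of the norms of the rows of $C$. An integer $t$ of polynomial length therefore suffices.

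### 3.4. An example with negative $\mu_C$

Take $C=(q,\ q,\ -2q-1,\ 1)$ with $q\ge3$, and $c=(1,2,0,0)^T$. The solution $x^*$ is a multiple of $(0,0,1,2q+1)^T$. We have $\theta_{\{1,2\}}=0$ and, for $j=1,2$,

$$\theta_{\{j,3\}}=\frac1{c_j}\Big(1+\frac q{2q+1}\Big),\qquad\theta_{\{j,4\}}=\frac{1-q}{c_j}.$$

The ratio of the weights of these last two bases tends to one as $x\to x^*$. Their average is less than $(\frac52-q)/(2c_j)<0$. Hence $\mu_C<0$ at every strictly feasible point near $x^*$.

Away from the barrier trajectories of $\pm c$, the projections of $Dc$ and $e$ that make up $r_B$ are independent. Distinct parameters then give nonparallel directions. At such points near $x^*$, no positive parameter reproduces the projective direction when $t=0$.

Here $t^*=q-1$. Letting $x\to x^*$ with $x_2/x_1\to0$ shows that $\mu_t$ can be positive everywhere only if $t>(q-\frac52)/2$, which is asymptotically $t^*/2$.

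## 4. A linear program that separates the two methods

We now ask whether a good choice of steplengths could give the projective method the bound (2.5).

Let $R\ge2$. We call a step from $x$ to $\bar x$ *$R$-bounded* if

$$\max_j\frac{\bar x_j}{x_j}\le\frac Rn\sum_{i=1}^n\frac{\bar x_i}{x_i}. \tag{4.1}$$

This condition is unaffected by scaling either point. For a projective step it says that $1-\zeta_j\le R$ for all $j$, so it places no positive lower bound on the components of the new point. All steps within the inscribed ball are 2-bounded. For $n\ge4$, so are the barrier steps of Section 2.3, whose ratios are at most $\frac32$ and have mean at least $\frac34$.

Throughout this section $R$ is fixed, and $n$ is sufficiently large in terms of $R$.

### 4.1. The problem

Like Powell (1993), we use tangents to a conic. We also repeat one constraint many times, a device used by Deza, Nematollahi and Terlaky (2008) to bend the central path. Put

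$$\delta=1/\lceil n^{2/3}\rceil,\qquad J=\lfloor n/(100R)\rfloor,\qquad M=2J+1,\qquad N=n-M-1 .$$

Then

$$M\le n/(40R),\qquad N\ge0.98n,\qquad \tfrac12\le N^2\delta^3\le1. \tag{4.2}$$

The *knots* are the $M$ numbers $b_j=(1+\delta)^j$, $|j|\le J$. Consider the following $n$ linear forms in $(w,\xi,\tau)$:

$$w,\qquad \xi\ \ (N\text{ times}),\qquad \sigma_j=\tau-2b_j\xi+b_j^2w\ \ (|j|\le J).$$

On the plane $w=1$, at points where all these forms are positive, define

$$h=\tau-\xi^2,\quad \ell=\delta\xi,\quad Y=\sum_j\frac1{\sigma_j},\quad g=\frac1Y,\quad \Theta=\frac{Ng}{\xi^2},\quad \Psi=\xi^4+N^2g^2 .$$

Thus $\sigma_j=h+(\xi-b_j)^2$, and $\ell$ is the local spacing of the knots. The quantity $g$ measures depth inside the polygon. We shall show that fast motion in $\xi$ must be paid for by a loss of depth, so that $\Psi$ grows slowly.

The starting point is $(w,\xi,\tau)=(1,1,1+h_0)$. At $\xi=1$, the sum $Y$ decreases from $\infty$ to $0$ as $h$ increases from $0$, and halving $h$ at most doubles it. We may therefore take $h_0$ to be an integer power of two with $N/2\le Y_0\le N$. Then $\Theta_0\le2$ and $\Psi_0\le5$.

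Let $x\in\mathbb R^n$ consist of the $n$ forms, each divided by its starting value. These vectors fill a three-dimensional rational subspace containing $e$. Let $C$ have this subspace as its null space, and take $c^Tx=x_1=w$. The point $(w,\xi,\tau)=(0,0,1)$ shows that the optimal value is zero. We thus have a problem (2.1) with a two-dimensional feasible region.

By Lemma 3.2, a projective step on the plane $w=1$ has the form $(\bar\xi,\bar\tau)=(\xi,\tau)+\lambda(u,v)$ with $\lambda>0$. Here $(u,v)$ is the Newton direction of $-N\ln\xi-\sum_j\ln\sigma_j$.

### 4.2. Properties of the depth

Call a strictly feasible point *regular* if $\Theta\le8$ and $[\xi/2,2\xi]\subset[b_{-J},b_J]$. In this interval the gaps between knots lie between $\ell/2$ and $2\ell$, and some knot is within $\ell/2$ of $\xi$.

**Lemma 4.1.** *At a regular point with $h\ge\ell^2$,*

$$g\ge\frac{\ell\sqrt h}{18},\qquad \sqrt h\le\frac{144\,\xi}{N\delta}=O(n^{-1/3})\,\xi,\qquad \sum_j\sigma_j^{-1/2}\le\frac N{16\xi}.$$

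**Proof.** On each side of $\xi$, number the knots in $[\xi/2,2\xi]$ by $i=0,1,\dots$ in order of distance. The $i$th is at distance at least $i\ell/2$, and $i\le2/\delta$. These knots contribute at most

$$2\sum_{i\ge0}\frac1{h+i^2\ell^2/4}\le\frac2h+\frac{2\pi}{\ell\sqrt h}\le\frac9{\ell\sqrt h}$$

to $Y$. Every other knot has $\sigma_j\ge\xi^2/4$, so together they contribute at most $4M/\xi^2\le N/(16\xi^2)\le Y/2$. This proves the first inequality. The second follows from it and from $g\le8\xi^2/N$.

The same splitting gives

$$\sum_j\sigma_j^{-1/2}\le2\sum_{0\le i\le2/\delta}\frac1{\max(\ell,i\ell/2)}+\frac{2M}\xi\le\frac{O(n^{2/3}\ln n)+n/40}{\xi},$$

which proves the third. □

**Lemma 4.2.** *The function $g$ is concave. At a regular point with $h\ge256\ell^2$, its second derivative along any direction $(u,v)$ satisfies $-gg''\ge10^{-6}\ell^2u^2$.*

**Proof.** Differentiating $g=1/Y$ twice gives

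$$-g''=2g^2\sum_j\frac{Q(b_j)^2}{\sigma_j^3},\qquad Q(b)=v-2bu-\frac{g'}g\big(h+(b-\xi)^2\big).$$

This proves concavity.

For the second claim put $W=\sqrt h$, so that $16\ell\le W\le\xi/2$ by Lemma 4.1. Let $Q^*$ be the maximum of $|Q|$ on $I=[\xi-W,\xi+W]$. Since $Q(\xi+W)-Q(\xi-W)=-4uW$, we have $Q^*\ge2|u|W$. Markov's inequality for polynomials of degree at most two gives $|Q'|\le4Q^*/W$ on $I$. Hence $|Q|\ge|u|W$ on a subinterval of length $W/8$.

This subinterval contains at least $\lfloor W/(16\ell)\rfloor\ge W/(32\ell)$ knots, each with $\sigma_j\le2W^2$. Using Lemma 4.1 again,

$$-gg''\ge\frac{g^3u^2}{128\,\ell W^3}\ge\frac{\ell^2u^2}{128\cdot18^3}\ge10^{-6}\ell^2u^2.\qquad\square$$

### 4.3. The iteration

**Lemma 4.3.** *Along the Newton direction $(u,v)$ we have $g'=g$. At a regular point with $h\ge\ell^2$, we also have $u\ge\xi\Theta/16$.*

**Proof.** Put $q=v-2\xi u$ and $s_j=\xi-b_j$. The Newton direction minimizes

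$$N\Big(\frac u\xi-1\Big)^2+\sum_j\Big(\frac{q+2s_ju}{\sigma_j}-1\Big)^2 .$$

Write $P_k=\sum_j\sigma_j^{-k}$ and $S=\sum_js_j/\sigma_j^2$, so that $P_1=Y$. Stationarity in $q$ gives $qP_2+2uS=Y$. Hence $g'=g^2(qP_2+2uS)=g$.

Eliminating $q$ from the stationarity condition in $u$ gives

$$u\Big(\frac N{\xi^2}+4\sum_j\frac{s_j^2}{\sigma_j^2}-\frac{4S^2}{P_2}\Big)=\frac N\xi+2\sum_j\frac{s_j}{\sigma_j}-\frac{2SY}{P_2}. \tag{4.3}$$

Under the stated hypotheses $s_j^2\le\sigma_j$. With Cauchy–Schwarz, this places the coefficient of $u$ between $N/\xi^2$ and $N/\xi^2+4Y$.

Multiplying the inequalities $P_{3/2}^2\le P_2P_1$ and $P_1^2\le P_{3/2}P_{1/2}$ yields $|S|Y\le P_{3/2}P_1\le P_2P_{1/2}$. By Lemma 4.1, the right side of (4.3) is therefore at least $N/\xi-4P_{1/2}\ge3N/(4\xi)$. Thus

$$u\ge\frac{3\xi\Theta}{4(\Theta+4)}\ge\frac{\xi\Theta}{16}.\qquad\square$$

**Lemma 4.4.** *There is a constant $A\ge1$, depending only on $R$, with the following property. If $\Theta\le8$ and $[\xi/4,4\xi]\subset[b_{-J},b_J]$, then every $R$-bounded projective step satisfies*

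$$\bar\Theta\le8,\qquad\bar\xi\ge(1-A\delta)\xi,\qquad\bar\Psi\le(1+A\delta)\Psi .$$

**Proof.** We first show that the step is local. The ratios in (4.1) are $1$, $\bar\xi/\xi$ ($N$ times) and $\bar\sigma_j/\sigma_j$. Since $RM/n\le\frac12$, condition (4.1) implies

$$\max_j\bar\sigma_j/\sigma_j\le2R\max(1,\bar\xi/\xi).$$

Let $\omega=\max(h,0)+\ell^2$, which is $O(n^{-2/3})\xi^2$ by Lemma 4.1. If $b_i$ is a knot nearest to $\xi$, then $\sigma_i\le\omega$, and so

$$\bar\sigma_i\le2R\omega\max(1,\bar\xi/\xi). \tag{4.4}$$

On the other hand, for every knot $b_j$,

$$\bar\sigma_i>\bar\sigma_i-\bar\sigma_j=(b_j-b_i)(2\bar\xi-b_i-b_j).$$

If $\bar\xi\ge2\xi$, choose $b_j\in[1.4\xi,1.6\xi]$. If $\bar\xi\le\xi/2$, choose $b_j\in[0.7\xi,0.8\xi]$. Either choice gives $\bar\sigma_i\ge\frac18\xi^2\max(1,\bar\xi/\xi)$, which contradicts (4.4) for large $n$. Hence $\xi/2<\bar\xi<2\xi$.

Some knot therefore lies within $\ell$ of $\bar\xi$, and feasibility gives $\bar h>-\ell^2$. Now (4.4) and $(\bar\xi-b_i)^2=\bar\sigma_i-\bar h$ imply

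$$\bar\sigma_i\le4R\omega,\qquad|\bar\xi-\xi|\le3\sqrt{R\omega}. \tag{4.5}$$

Write $\bar\xi=(1+s)\xi$, where $|s|<1$. Then $\bar\xi^4-\xi^4\le15|s|\xi^4$.

*Case 1: $h<\ell^2$.* Here $\omega\le2\ell^2$. By (4.5), $|s|\le5\sqrt R\,\delta$ and $\bar g\le\bar\sigma_i\le8R\ell^2$. Hence $\bar\Theta\le32RN\delta^2\le8$. By (4.2), $N^2\bar g^2\le64R^2\delta\xi^4$. All three assertions follow.

*Case 2: $h\ge\ell^2$.* Lemma 4.3 gives $s=\lambda u/\xi\ge\lambda\Theta/16>0$, which proves the second assertion. Parametrize the step by $\eta\in[0,1]$. Concavity and Lemma 4.3 give $g(\eta)\le(1+\eta\lambda)g$, so

$$Ng(\eta)\le(\Theta+16\eta s)\xi^2\le8(1+\eta s)^2\xi^2 .$$

Thus every point of the step is regular, and in particular $\bar\Theta\le8$.

Put $G=(1+\lambda)g$. Then

$$N^2(G^2-g^2)\le\big((\Theta+16s)^2-\Theta^2\big)\xi^4\le512s\xi^4,$$

and consequently

$$\bar\Psi-\Psi\le527s\xi^4-N^2(G^2-\bar g^2). \tag{4.6}$$

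Since $G\ge g(\eta)$ along the step, Taylor's formula gives

$$G^2-\bar g^2\ge G(G-\bar g)\ge\int_0^1(1-\eta)\big(-g(\eta)g''(\eta)\big)\,d\eta\ge0. \tag{4.7}$$

If $s\le80\delta$, these two inequalities prove the third assertion.

Suppose instead that $s>80\delta$. For $\frac14\le\eta\le\frac34$,

$$h(\eta)=(1-\eta)h+\eta\bar h+\eta(1-\eta)s^2\xi^2\ge1199\,\ell^2\ge256\,\ell(\eta)^2,$$

because $\ell\le\ell(\eta)\le2\ell$. Apply Lemma 4.2 to the direction $\lambda(u,v)$, whose first component is $s\xi$. The integral in (4.7) is then at least $\frac14 10^{-6}\delta^2s^2\xi^4$. Maximizing over $s$ and using (4.2), we obtain

$$\frac{\bar\Psi-\Psi}{\xi^4}\le527s-\tfrac14 10^{-6}N^2\delta^2s^2\le\frac{527^2\cdot10^6}{N^2\delta^2}\le2\cdot527^2\cdot10^6\,\delta .$$

Since $\xi^4\le\Psi$, the proof is complete. □

### 4.4. The number of iterations

The second main result follows by repeated use of Lemma 4.4.

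**Theorem 4.1.** *For each $R\ge2$ there are $\kappa>0$ and $n_0$ such that the following holds for $n\ge n_0$. On the linear program of Section 4.1, every sequence of $R$-bounded projective steps from $x_0=e/n$ satisfies*

$$c^Tx_k\ge\frac17\exp\Big(-\frac k{\kappa n^{2/3}}\Big)\,c^Tx_0,\qquad0\le k\le\kappa n .$$

**Proof.** Take $\kappa=1/(1200AR)$, and let $n$ be large enough that $A\delta\le\frac12$. We claim that, for $k\le\kappa n$,

$$\Theta_k\le8,\qquad\xi_k\ge\exp(-2A\delta k),\qquad\Psi_k\le5\exp(A\delta k).$$

This is true for $k=0$. If it holds at iteration $k$, then

$$|\ln\xi_k|\le1+2A\delta k\le1+\frac{n\delta}{600R}.$$

Also $\ln b_J=-\ln b_{-J}\ge n\delta/(300R)$, and $n\delta\to\infty$. Hence $[\xi_k/4,4\xi_k]\subset[b_{-J},b_J]$, and Lemma 4.4 gives the claim at iteration $k+1$.

It remains to return to the normalization $e^Tx=1$. We have $c^Tx_k/c^Tx_0=n/U$, where

$$U=1+N\xi+\sum_j\sigma_j/\sigma_j^0$$

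is evaluated at the $k$th point on the plane $w=1$, and $\sigma_j^0=h_0+(1-b_j)^2$. By Lemma 4.1, $h\le\xi^2$, so $\sigma_j\le\xi^2+2(\xi-1)^2+2\sigma_j^0$. Since $Y_0\le N$ and $1+2M\le n$,

$$U\le n\big(1+\xi+\xi^2+2(\xi-1)^2\big)\le3n\max(1,\xi^2)\le3\sqrt5\,n\exp(A\delta k/2).$$

The result follows from $3\sqrt5<7$ and $A\delta/2\le1/(\kappa n^{2/3})$. □

For $\exp(-n^{1/3})\le\varepsilon\le1/49$, reducing the objective by the factor $\varepsilon$ therefore takes at least $\frac12\kappa n^{2/3}\ln(1/\varepsilon)$ projective steps, if they are $R$-bounded. This holds even if the steplengths are chosen jointly, with full knowledge of the solution. By (2.5), the barrier method needs at most $\lceil6\sqrt n\ln(3n/\varepsilon)\rceil$ steps from the same point, and these steps are 2-bounded. For $\varepsilon=1/n$, imposing $\mu=\mu_C$ thus costs a factor of order at least $n^{1/6}$.

## 5. A sharp separation with one semidefinite constraint

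If the polygon is replaced by the parabola itself, the estimates become identities and the step restriction can be dropped.

Both methods extend to semidefinite programs. One replaces $e$ by $I$, the map $v\mapsto Dv$ by $V\mapsto X^{1/2}VX^{1/2}$, and $\sum\ln x_j$ by $\ln\det X$, and uses the trace inner product. In the scaled variable, $-\ln\det X$ has gradient $-I$ and identity Hessian, so the proof of Lemma 3.2 is unchanged.

For matrices of order $n$ and the starting point $I/n$, the barrier method needs $O(\sqrt n\ln(n/\varepsilon))$ iterations and the projective method needs $O(n\ln(1/\varepsilon))$ (Nesterov and Nemirovskii, 1994, Chapters 3 and 4).

Let $n\ge5$ and $N=n-2$, and put

$$Z=\begin{pmatrix}w&\xi\\ \xi&\tau\end{pmatrix},\qquad Z_0=\begin{pmatrix}1&1\\1&1+2/N\end{pmatrix},\qquad X=\operatorname{diag}\big(\xi I_N,\ Z_0^{-1/2}ZZ_0^{-1/2}\big).$$

Consider the problem

$$\text{minimize } w\quad\text{subject to } \operatorname{tr}X=1,\quad X\succeq0. \tag{5.1}$$

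Its optimal value is zero, and $X=I/n$ is feasible.

**Theorem 5.1.** *On problem (5.1), every sequence of projective steps from $I/n$, with any positive steplengths that preserve strict feasibility, satisfies*

$$w_k\ge\frac23\exp\Big(-\frac{9k}{2(n-4)}\Big)\,w_0\qquad\text{for all }k\ge0 .$$

**Proof.** Scale the iterates to the plane $w=1$, and put

$$h=\tau-\xi^2>0,\qquad\Theta=Nh/\xi^2,\qquad\Psi=Nh+2\xi^2 .$$

Initially $\Theta=2$ and $\Psi=4$. By Lemma 3.2, each step is a multiple $\lambda>0$ of the Newton direction $(u,v)$ of $-N\ln\xi-\ln h$. With $q=v-2\xi u$, this direction minimizes

$$-\frac{Nu}\xi-\frac qh+\frac12\Big(\frac{Nu^2}{\xi^2}+\frac{q^2}{h^2}+\frac{2u^2}h\Big).$$

Hence $q=h$ and $u=\xi\Theta/(\Theta+2)$.

Put $s=\lambda u/\xi>0$. Since $\bar h=(1+\lambda)h-\lambda^2u^2$, we have

$$\bar\xi=(1+s)\xi,\qquad N\bar h=\big(\Theta+(\Theta+2)s-Ns^2\big)\xi^2 .$$

If $\Theta\le2$, then $\bar\Theta\le(2+4s)/(1+s)^2\le2$. Thus $\Theta\le2$ at every iteration. Moreover,

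$$\frac{\bar\Psi-\Psi}{\Psi}=\frac{(\Theta+6)s-(N-2)s^2}{\Theta+2}\le\frac{(\Theta+6)^2}{4(N-2)(\Theta+2)}\le\frac9{2(n-4)} .$$

Therefore $\Psi_k\le4\exp\big(9k/(2(n-4))\big)$.

On the plane $w=1$ we have $\operatorname{tr}X=(n+N\tau)/2$ and $\tau\le\Psi/2$. After normalizing the trace,

$$\frac{w_k}{w_0}=\frac{n}{\operatorname{tr}X}\ge\frac1{\frac12+\frac14\Psi_k},$$

where $\operatorname{tr}X$ is evaluated at the $k$th point on that plane. This gives the result. □

For $\varepsilon\le\frac12$, the worst-case complexity of the semidefinite projective method is therefore $\Theta(n\ln(1/\varepsilon))$, even with the best positive steplengths.

## 6. Conclusions and open questions

The equivalence of Gill et al. can be sharpened in two ways:

- Every linear program in Karmarkar's form has a fixed renormalization on which all projective steps are barrier steps with positive parameters. For $\alpha_K\le\frac13$, they are also damped Newton steps with sufficient decrease.
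- The barrier method with a free parameter has strictly better worst-case complexity than the projective method. We have proved this for bounded steps on linear programs, and for all positive steplengths on semidefinite programs.

The results have the following limitations:

- The parameters in Theorem 3.1 tend to zero with the objective, but we do not claim that they decrease monotonically.
- The constants in Section 4 are very large, so Theorem 4.1 is an asymptotic statement.
- For linear programs with optimally chosen bounded steps, the exponent of $n$ lies between $2/3$ and $1$. We have not determined it.
- We prove no lower bound for linear programs when the steps are unrestricted.

## References

X. Allamigeon, S. Gaubert and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," arXiv:2201.02186 (2022).

K.M. Anstreicher, "On the performance of Karmarkar's algorithm over a sequence of iterations," *SIAM Journal on Optimization* 1 (1991) 22–29.

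D.A. Bayer and J.C. Lagarias, "Karmarkar's linear programming algorithm and Newton's method," *Mathematical Programming* 50 (1991) 291–330.

A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra and its Applications* 139 (1990) 165–170.

A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* 113 (2008) 1–14.

I.I. Dikin, "On the speed of an iterative process," *Upravlyaemye Sistemy* 12 (1974) 54–60.

P.E. Gill, W. Murray, M.A. Saunders, J.A. Tomlin and M.H. Wright, "On projected Newton barrier methods for linear programming and an equivalence to Karmarkar's projective method," *Mathematical Programming* 36 (1986) 183–209.

D. Goldfarb and D.X. Shaw, "On the complexity of a class of projective interior point methods," *Mathematics of Operations Research* 20 (1995) 116–134.

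C.C. Gonzaga, "Conical projection algorithms for linear programming," *Mathematical Programming* 43 (1989a) 151–173.

C.C. Gonzaga, "An algorithm for solving linear programming problems in $O(n^3L)$ operations," in: N. Megiddo, ed., *Progress in Mathematical Programming* (Springer, New York, 1989b) pp. 1–28.

N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

C. McDiarmid, "On the improvement per iteration in Karmarkar's algorithm for linear programming," *Mathematical Programming* 46 (1990) 299–320.

J.E. Mitchell and M.J. Todd, "On the relationship between the search directions in the affine and projective variants of Karmarkar's linear programming algorithm," in: B. Cornet and H. Tulkens, eds., *Contributions to Operations Research and Economics* (MIT Press, Cambridge, MA, 1989) pp. 237–250.

Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

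M.J.D. Powell, "On the number of iterations of Karmarkar's algorithm for linear programming," *Mathematical Programming* 62 (1993) 153–197.

J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," *Mathematical Programming* 40 (1988) 59–93.

C. Roos and J.-Ph. Vial, "A polynomial method of approximate centers for linear programming," *Mathematical Programming* 54 (1992) 295–305.

M.J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research* 62 (1996) 233–252.
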